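# Cube-Root Terms in Efficient Estimation and Tests based on the Quadratic Inference Function

Claude

*Autonomous unpublished manuscript*

The quadratic inference function (QIF) estimator that combines the mean and median scores is first-order efficient at the normal model. We ask how many observations the median score costs there, and show that the answer is asymptotically $\kappa n^{2/3}$, with $\kappa\approx1.48$.

This follows from a general result for correctly specified, overidentified scores that jump across a hyperplane, as in instrumental variable quantile regression. We assume independent and identically distributed data, regular identification, moments of all orders, and a bounded Lipschitz conditional density. We obtain the limit law of the remainder in the linear representation at the scale $n^{-2/3}$, and the $n^{-1/3}$ terms in the levels of the $\chi^2$ tests. Under an explicit nondegeneracy condition these terms do not vanish, so the test of a simple hypothesis is liberal and the goodness-of-fit test is conservative. One Newton step away from the minimizer removes these terms.

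**Key Words:** Quadratic inference function; Generalized method of moments; Deficiency; Bahadur representation; Chernoff distribution.

## 1 Introduction

Park and Lindsay (1999) combined the mean and median scores in a QIF. Their estimator has a 25% breakdown point and, at the normal model, the same limiting distribution as the sample mean. To first order, the median score is free. In their simulations, however, they replaced it by a smooth approximation and remarked that this stabilizes the inference. It is natural to ask how many observations the median score itself costs, that is, to find the deficiency in the sense of Hodges and Lehmann (1970).

The QIF estimator is the continuously updated generalized method-of-moments (GMM) estimator of Hansen, Heaton and Yaron (1996). First-order theory for discontinuous scores goes back to Pakes and Pollard (1989), and existing second-order theory suggests two answers. With smooth scores the remainder in the linear representation has order $n^{-1}$ (Newey and Smith, 2004), which suggests a bounded deficiency. For a sample quantile it has order $n^{-3/4}$ (Bahadur, 1966; Kiefer, 1967), which suggests a deficiency of order $n^{1/2}$. Franguridi, Gafarov and Wüthrich (2020) developed expansions of the latter kind for exactly identified instrumental variable quantile regression.

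Neither answer is correct. With more scores than parameters, minimization leaves a residual of order $n^{-1/2}$ in the sample scores. Over a distance $t$, a jump makes these scores fluctuate by $(t/n)^{1/2}$. The product of these two quantities competes with the curvature term $t^2$, and they balance at $t=n^{-2/3}$.

The closest earlier work is that of Hong and Li (2024), continued by Kang, Lee and Song (2025). They showed that a fixed residual, caused by misspecification, can give nonsmooth GMM the cube-root behavior of Chernoff (1964) and Kim and Pollard (1990). We show that the same mechanism operates at second order when the model is correct. The residual and the center of the local problem are then both random and must be separated from the jumps. This has to be done accurately enough to expand rejection probabilities.

Section 2 gives the assumptions and the separation argument. The second-order limit law is derived in Section 3 and the deficiency in Section 4. Section 5 treats the tests, Section 6 gives a correction, and Section 7 evaluates the constants. The published results used in the proofs are stated in the Appendix.

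## 2 Quadratic Inference Function with a Discontinuous Score

In this section, we define the estimator and approximate its criterion. Let $X_1,\dots,X_n$ be independent copies of $X$. Let $\Theta\subset\mathbb R^p$ be compact and convex, with interior point $\theta_0$. We consider $k>p$ scores
$$g(\theta;X)=a(\theta;X)+b\,I(Y\le W^T\theta),$$
where $Y\in\mathbb R$, $W\in\mathbb R^p$ and $b\in\mathbb R^k$ are functions of $X$. The mean and median scores correspond to $Y=X$, $W=1$, $a=(X-\theta,1)^T$ and $b=(0,-2)^T$. For instrumental variable regression at the quantile $\alpha$, $b$ is the vector of instruments and $a=-\alpha b$.

Let $\bar g_n(\theta)$ and $C_n(\theta)$ be the sample averages of $g$ and $gg^T$, and let $C_n^+$ be the Moore–Penrose inverse. The QIF is
$$Q_n(\theta)=\bar g_n(\theta)^TC_n(\theta)^+\bar g_n(\theta).$$
Since the infimum need not be attained, $\hat\theta$ denotes any measurable choice with $nQ_n(\hat\theta)\le\inf_\Theta nQ_n+n^{-1/2}$. We assume the following throughout.

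**(A1)** The function $a$ is twice continuously differentiable in $\theta$, and $A=1+|W|+|b|+\sup_\Theta(|a|+|\dot a|+|\ddot a|)$ has moments of all orders.

**(A2)** Given $(W,b)$, the variable $Y-W^T\theta_0$ has a density that is bounded and Lipschitz, with constants not depending on $(W,b)$. Its value at zero is denoted by $f_0=f_0(W,b)$.

**(A3)** The function $m(\theta)=Eg(\theta;X)$ vanishes only at $\theta_0$. The matrix $C=E[g(\theta_0;X)g(\theta_0;X)^T]$ is nonsingular, and $G=\dot m(\theta_0)$ has rank $p$.

Put
$$H=G^TC^{-1}G,\qquad \Sigma=C^{-1}-C^{-1}GH^{-1}G^TC^{-1},\qquad \tilde\theta=\theta_0-H^{-1}G^TC^{-1}\bar g_n(\theta_0).$$
Thus $\tilde\theta$ is the usual linear approximation to $\hat\theta$.

**Definition 1.** *Let $\xi\sim N_k(0,\Sigma)$. Given $\xi$, let $B$ be the continuous centered Gaussian process on $\mathbb R^p$ with $B(0)=0$ and*
$$\operatorname{Var}\{B(u)-B(v)\mid\xi\}=E_X\big[(\xi^Tb)^2f_0\,|W^T(u-v)|\big].$$
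*Define*
$$M=\max_u\{2B(u)-u^THu\},\qquad U=\arg\max_u\{2B(u)-u^THu\},\qquad \mu=EM.$$
*The system is **nondegenerate** if $E[b^T\Sigma b\,f_0|W|]>0$.*

Degeneracy means that the jumps lie in the column space of $G$. Overidentified instrumental variable quantile regression is nondegenerate whenever $f_0|W|>0$ almost surely, because $Ebb^T$ is nonsingular and $\Sigma\ne0$.

An event is *negligible* if its probability is $O(n^{-d})$ for every $d$. Following a convention from random matrix theory, we write $x_n\prec r_n$, or $x_n=O_\prec(r_n)$, if $\{|x_n|>n^\delta r_n\}$ is negligible for every $\delta>0$. The letter $K$ denotes constants and $\|\cdot\|_q$ is the $L^q$ norm.

The QIF is invariant under nonsingular linear transformations of the scores. After an affine change of parameter, we may therefore assume in the general proofs that
$$\theta_0=0,\qquad C=I_k,\qquad H=G^TG=I_p.$$

**Lemma 1.** *Let $\nu(\theta)=n^{-1/2}\sum_i\{b_iI(Y_i\le W_i^T\theta)-E[bI(Y\le W^T\theta)]\}$. For $q\ge2$, $t\in\mathbb R^p$ and $r\ge1/n$,*
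$$\Big\|\sup_{|\theta-t|\le r}|\nu(\theta)-\nu(t)|\Big\|_q\le K_q\,r^{1/2}.$$

*Proof.* Each coordinate of the increments is indexed by a VC-subgraph class whose index is bounded in terms of $p$. An envelope is $F=|b|\,I(|Y-W^Tt|\le r|W|)$. By (A1) and (A2), $EF^j\le K_jr$ for every $j\ge1$. Rosenthal's inequality gives
$$\Big\|\sum_iF_i^2\Big\|_{q/2}\le K_q\{nr+(nr)^{2/q}\}\le 2K_qnr.$$
Now apply (R1) of the Appendix. □

The next lemma separates the first-order fluctuation from the observations near the jump.

**Lemma 2.** *There is a sequence $L=L_n$, with $\log n\le L\prec1$, such that $\{\sqrt n|\hat\theta|>L\}$ is negligible. On an enlarged probability space there are $Z\sim N_k(0,I)$ and a centered process $\{D(h):|h|\le L\}$, independent of $Z$, with the following properties.*

(1) *$D(h)-D(h')=\nu(h/\sqrt n)-\nu(h'/\sqrt n)$, and $\|\sup_h|D(h)|\|_q\prec n^{-1/4}$ for every $q$.*

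(2) *Uniformly in $|h|\le L$,*
$$\sqrt n\,\bar g_n(h/\sqrt n)=Z+Gh+D(h)+O_\prec(n^{-1/2}),\qquad C_n(h/\sqrt n)=I+O_\prec(n^{-1/2}).$$

*Proof.* We first locate $\hat\theta$. We have $\max_iA_i\prec1$ and $\sup_\Theta|\bar g_n-m|\prec n^{-1/2}$. For the jump part, the latter bound follows from Lemma 1 and Rosenthal's inequality at one point. For the smooth part, use Rosenthal's inequality on a grid of mesh $1/n$ and the bound on $\dot a$.

Also,
$$Q_n(\theta)\ge|\bar g_n(\theta)|^2/\operatorname{tr}C_n(\theta),\qquad \sup_\Theta\operatorname{tr}C_n\prec1,\qquad nQ_n(\hat\theta)\le nQ_n(0)+1\prec1.$$
Hence $m(\hat\theta)\prec n^{-1/2}$. By (A1) and (A2), $m$ is continuous and $m(\theta)=G\theta+O(|\theta|^2)$. Thus (A3) gives $|m(\theta)|\ge|\theta|/K$ on $\Theta$, and so $\hat\theta\prec n^{-1/2}$. Letting $\delta$ decrease to zero slowly in the definition of $\prec$ gives $L$.

Next, define the slab $\mathcal S=\{|Y|\le L|W|/\sqrt n\}$. Let $\pi$ be its probability and $N$ the number of observations in it. Then $\pi\prec n^{-1/2}$ and $N\prec n^{1/2}$. Hölder's inequality gives $E[A^jI_{\mathcal S}]\prec n^{-1/2}$ for every $j$. Write $g_i=g(0;X_i)$, and put
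$$D(0)=n^{-1/2}\sum_i\{g_iI_{\mathcal S}(X_i)-E[g_1I_{\mathcal S}(X_1)]\},\qquad D(h)=D(0)+\nu(h/\sqrt n)-\nu(0).$$
Outside the slab, $I(Y\le W^Th/\sqrt n)$ is constant over $|h|\le L$. Therefore $D$ depends only on the observations in the slab. Part (1) follows from Rosenthal's inequality and Lemma 1.

Taylor's theorem gives, uniformly on $\Theta$,
$$\bar g_n(\theta)-\bar g_n(0)=G\theta+n^{-1/2}\{\nu(\theta)-\nu(0)\}+O_\prec(n^{-1/2}|\theta|+|\theta|^2).\tag{1}$$
For $|\theta|\le L/\sqrt n$, the change in $gg^T$ from its value at zero is at most $KA^2(|\theta|+I_{\mathcal S})$. Since $C_n(0)-I\prec n^{-1/2}$, this proves the assertion about $C_n$. By (1), it remains to construct $Z$ with $\sqrt n\,\bar g_n(0)=Z+D(0)+O_\prec(n^{-1/2})$.

Condition on the indices and values of the observations in the slab. The other $n-N$ scores are independent and identically distributed. Their moments are bounded uniformly in $n$, their covariance is $I+O_\prec(n^{-1/2})$, and their mean is
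$$m_0=-E[g_1I_{\mathcal S}(X_1)]/(1-\pi)\prec n^{-1/2}.$$
On $\{N\le n/2\}$, apply the coupling (R2) to their standardized sum. Let the exponent $q=q_n$ increase so slowly that the $q$th power of the constant in (R2) is at most $n$. Markov's inequality then gives a conditionally standard normal vector $Z$ with
$$n^{-1/2}\sum_{X_i\notin\mathcal S}(g_i-m_0)=Z+O_\prec(n^{-1/2}).$$
On the negligible event $\{N>n/2\}$, take $Z$ to be an independent standard normal vector. The conditional law of $Z$ is the same in all cases, so $Z$ is independent of $D$. Finally,
$$\sqrt n\,\bar g_n(0)=D(0)+n^{-1/2}\sum_{X_i\notin\mathcal S}(g_i-m_0)+n^{-1/2}(n\pi-N)m_0,$$
and the last term is $O_\prec(n^{-1/2})$. □

For fixed $z\in\mathbb R^p$ with $|z|\le L/2$ and fixed $R\in\mathbb R^k$, define
$$B_n(u)=-n^{1/3}R^T\{D(z+n^{-1/6}u)-D(z)\},\qquad M_n(z,R)=\sup_u\{2B_n(u)-|u|^2\}.$$
Here $u$ ranges over $|z+n^{-1/6}u|\le L$.

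**Lemma 3.**

(1) *The variable $S_n=\sup_u|B_n(u)|/(1+|u|)$ satisfies $\|S_n\|_q\le K_q|R|$, uniformly in $n$ and $z$. Moreover, $0\le M_n\le2S_n+S_n^2$, and $2B_n(u)-|u|^2\ge-1$ implies $|u|\le2S_n+1$.*

(2) *For fixed $(z,R)$, the process $B_n$ converges weakly, uniformly on compact sets, to $B$ with $\xi=R$. Also, $EM_n(z,R)\to E(M\mid\xi=R)$.*

*Proof.* (1) For $s\ge1$, Lemma 1 with $r=n^{-2/3}s$ gives $\|\sup_{|u|\le s}|B_n(u)|\|_q\le K_q|R|s^{1/2}$. Summing over dyadic shells bounds $\|S_n\|_q$. The other assertions follow from $2B_n(u)-|u|^2\le2S_n(1+|u|)-|u|^2$.

(2) The variable $B_n(u)-B_n(v)$ is a centered sum of $n$ independent terms. Each term is $n^{-1/6}R^Tb_i$ times a difference of indicators, whose thresholds differ by $n^{-2/3}W_i^T(u-v)$. Both thresholds tend to zero, so (A2) gives
$$\operatorname{Var}\{B_n(u)-B_n(v)\}\to E[(R^Tb)^2f_0|W^T(u-v)|].$$
The sum of the fourth moments is $O(n^{-1/3})$. Lyapunov's theorem therefore gives convergence of the finite-dimensional distributions.

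For tightness, cover a compact set by $O(\epsilon^{-p})$ balls of radius $\epsilon$. By Lemma 1, for large $n$ the largest oscillation on these balls has $q$th moment $O(\epsilon^{q/2-p})$. Taking $q>2p$ gives asymptotic equicontinuity. Part (1) supplies both the localization and the uniform integrability needed for the convergence of $EM_n$. □

**Lemma 4.** *The maximizer $U$ is almost surely unique, and $U$ and $M$ have moments of all orders. The function $E(M\mid\xi)$ is homogeneous of degree $4/3$ in $\xi$, and*
$$E(U^THU)=\mu/3.$$
*If the system is nondegenerate, then $\mu>0$ and $U\ne0$ almost surely. Otherwise $\mu=0$ and $U=0$.*

*Proof.* The bounds of Lemma 3(1) pass to the limit, giving existence and moments. Given $\xi$, the function $u\mapsto\operatorname{Var}B(u)$ is a seminorm, and $B$ is constant along its null space. Every maximizer is thus orthogonal to that null space. On the orthogonal complement, (R3) gives uniqueness.

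Since $B(cu)$ and $c^{1/2}B(u)$ have the same law as processes,
$$E\big[\max_u\{2B(u)-s|u|^2\}\mid\xi\big]=s^{-1/3}E(M\mid\xi),\qquad s>0.$$
Multiplying $\xi$ by $c>0$ multiplies $B$ by $c$ in law, so the homogeneity follows. Evaluating the maximand at $U$ gives $s^{-1/3}\mu\ge\mu-(s-1)E|U|^2$, with equality at $s=1$. Comparing derivatives there gives $E|U|^2=\mu/3$.

Finally, $E_X[(\xi^Tb)^2f_0|W|]$ is a nonnegative quadratic form in $\xi$, with mean $E[b^T\Sigma b\,f_0|W|]$. If this mean is zero, then $B=0$. Otherwise the form is almost surely positive. In that case $B$ is a nonzero multiple of Brownian motion along some line, so $M>0$ and $U\neq0$. □

For one-dimensional Brownian motion, the identity with the factor $1/3$ is due to Groeneboom; see Janson (2013).

## 3 Second-Order Distribution of the QIF Estimator

In this section, we find the limit law of the remainder $\hat\theta-\tilde\theta$.

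**Theorem 5.** *Under (A1)–(A3),*
$$\big(\sqrt n(\tilde\theta-\theta_0),\ n^{2/3}(\hat\theta-\tilde\theta)\big)\xrightarrow{\mathcal D}(Z_0,U),$$
*where $Z_0\sim N_p(0,H^{-1})$ is independent of $U$. All moments converge. In particular,*
$$n^{4/3}E\big[(\hat\theta-\tilde\theta)^TH(\hat\theta-\tilde\theta)\big]\to\mu/3.$$

*Proof.* Put $z=-G^TZ$ and $R=(I-GG^T)Z$. Then $z\sim N_p(0,I)$, $R\sim N_k(0,\Sigma)$, and $z$, $R$ and $D$ are independent. The event $\{|z|>L/2\}$ is negligible. Define
$$V(h)=-2R^TD(h)-|h-z|^2,\qquad \Psi(z,R)=\sup_{|h|\le L}V(h).$$
Since $Z+Gh=R+G(h-z)$ and $G^TR=0$, Lemma 2 gives
$$nQ_n(h/\sqrt n)=|R|^2-V(h)+O_\prec(n^{-1/4}|h-z|+n^{-1/2}),\tag{2}$$
uniformly in $|h|\le L$.

Let $\hat h=\sqrt n\,\hat\theta$. We have $\sup_h|R^TD(h)|\prec n^{-1/4}$. Comparison with $h=z$ therefore shows that $\hat h$ is within $O_\prec(n^{-1/8})$ of $z$. The same holds for every $h$ with $V(h)\ge\Psi-n^{-1/2}$. At these points the error in (2) is $O_\prec(n^{-3/8})$. Consequently,
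$$nQ_n(\hat\theta)=|R|^2-\Psi(z,R)+O_\prec(n^{-3/8}),\qquad \Psi(z,R)-V(\hat h)\prec n^{-3/8}.\tag{3}$$
The substitution $h=z+n^{-1/6}u$ gives $V(h)=-2R^TD(z)+n^{-1/3}\{2B_n(u)-|u|^2\}$. Hence
$$\Psi(z,R)=-2R^TD(z)+n^{-1/3}M_n(z,R).\tag{4}$$

By (3), $\hat u=n^{1/6}(\hat h-z)$ maximizes $2B_n(u)-|u|^2$ to within $O_\prec(n^{-1/24})$. By Lemma 3(1), $|\hat u|\le2S_n+1$ outside a negligible event.

Because $Z$ is independent of $D$, Lemma 3(2) applies conditionally on $Z$. It gives $(z,B_n)\to(z,B)$ in distribution, with $B$ independent of $z$. Lemma 4 and the argmax theorem in (R3) then yield $(z,\hat u)\to(z,U)$.

Lemma 2 also gives $\sqrt n\,\tilde\theta=z+O_\prec(n^{-1/4})$. Therefore
$$n^{2/3}(\hat\theta-\tilde\theta)=\hat u+O_\prec(n^{-1/12}).$$
The moments of $S_n$ are bounded. Negligible events contribute nothing in the limit, since all the variables concerned have moments growing at most polynomially in $n$. This proves convergence of moments, and Lemma 4 gives the last assertion. □

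For $p=1$ the limit is explicit. Let $\zeta$ be the maximizer of $\mathbb B(t)-t^2$, where $\mathbb B$ is two-sided standard Brownian motion, and take $\zeta$ independent of $\xi$. This is Chernoff's distribution, with variance $v=0.26356\ldots$ (Groeneboom and Wellner, 2001). Brownian scaling gives
$$U\overset{\mathcal D}{=}\big(4\,\xi^T\Lambda\xi/H^2\big)^{1/3}\zeta,\qquad \Lambda=E[bb^Tf_0|W|].\tag{5}$$

## 4 Asymptotic Deficiency in the Location Model

We now answer the question raised in the Introduction. Let the observations have density $f(x-\theta_0)$. Suppose that $f$ is Lipschitz, has moments of all orders, and satisfies $f(0)>0$. Suppose also that its Fisher information $J$ is finite.

We use scores $\psi_j(x-\theta)$, $j=1,\dots,k$, where $\psi_1(x)=x$ and $\psi_2(x)=1-2I(x\le0)$. Any further scores are twice continuously differentiable, with derivatives of polynomial growth. All scores have mean zero under $f$ and are linearly independent in $L^2(f)$.

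The minimization is now over $\mathbb R$. Outside the range of the sample, the median score is constant and $Q_n$ takes its largest possible value, one. We therefore choose $\hat\theta$ within that range, in a location equivariant way. Put
$$\gamma_r=E[(\chi_r^2)^{2/3}]=2^{2/3}\,\Gamma(r/2+2/3)/\Gamma(r/2).$$

**Theorem 6.** *In this location model, suppose that the maximum likelihood score $\ell=-f'/f$ belongs to the span of $\psi_1,\dots,\psi_k$. Then $\lambda=4f(0)\Sigma_{22}$ is positive, and*
$$nJ\,E(\hat\theta-\theta_0)^2=1+\kappa n^{-1/3}+o(n^{-1/3}),\qquad \kappa=\frac\mu3=v\gamma_1\Big(\frac{16\lambda^2}{J}\Big)^{1/3}.$$

*Proof.* Take $\theta_0=0$. The proof of Theorem 5 used compactness only to locate $\hat\theta$ and to bound its moments polynomially. The moment bound holds here because $\hat\theta$ lies in the sample range.

To locate $\hat\theta$, recall that adding scores cannot decrease the QIF (Park and Lindsay, 1999, Theorem 4). Thus $Q_n(\theta)\ge\{1-2F_n(\theta)\}^2$, where $F_n$ is the empirical distribution function. Since $nQ_n(\hat\theta)\prec1$, we obtain $F_n(\hat\theta)-1/2\prec n^{-1/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality and $f(0)>0$ give $\hat\theta\prec n^{-1/2}$. Hence Theorem 5 applies.

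Write $\ell=c^T\psi$. Integration by parts gives $G=-E(\psi\ell)=-Cc$. It follows that $H=J$ and $\tilde\theta=(nJ)^{-1}\sum_i\ell(X_i)$.

By equivariance and the information identity (R4), $E[\hat\theta\sum_i\ell(X_i)]=1$. Therefore $E[(\hat\theta-\tilde\theta)\tilde\theta]=0$, and we have the exact decomposition
$$E\hat\theta^2=(nJ)^{-1}+E(\hat\theta-\tilde\theta)^2.\tag{6}$$
Theorem 5 now gives the expansion with $\kappa=\mu/3$.

Here $b=(0,-2,0,\dots,0)^T$, so $\xi^T\Lambda\xi$ has the law of $\lambda\chi_1^2$. Formula (5) gives the stated value of $\kappa$. Finally, the null space of $\Sigma$ is spanned by $G$, whose first coordinate is $-1$. Thus $b$ is not in that null space, and $\lambda>0$. □

**Corollary.** *At the normal model, the QIF estimator based on the mean and median scores has the same mean square error as the mean of $n-\kappa n^{2/3}+o(n^{2/3})$ observations, where*
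$$\kappa=v\gamma_1\left\{\frac{16}{\sqrt{2\pi}\,(1-2/\pi)}\right\}^{2/3}\approx1.48.$$

*Proof.* By scale invariance, take the variance to be one. Then $J=1$, $C_{11}=C_{22}=1$, $C_{12}=(2/\pi)^{1/2}$ and $C^{-1}G=-(1,0)^T$. Hence $\Sigma_{22}=(1-2/\pi)^{-1}$. Apply Theorem 6 and solve $1/n'=E(\hat\theta-\theta_0)^2$ for $n'$. □

## 5 Levels of the Tests based on the QIF

In this section, we study the statistics called QIF(1) and QIF(3) by Park and Lindsay (1999):
$$T_1=nQ_n(\hat\theta),\qquad T_3=nQ_n(\theta_0)-nQ_n(\hat\theta).$$
The first tests goodness of fit, and the second tests $H_0:\theta=\theta_0$. Let $p_r$ denote the $\chi_r^2$ density.

**Theorem 7.** *Under (A1)–(A3), or in the location model of Section 4, for each fixed $c>0$,*

(1) $P(T_3>c)=P(\chi_p^2>c)+\mu\,p_p(c)\,n^{-1/3}+o(n^{-1/3})$;

(2) $P(T_1>c)=P(\chi_{k-p}^2>c)-\mu\,\gamma_{k-p}^{-1}\,c^{2/3}p_{k-p}(c)\,n^{-1/3}+o(n^{-1/3})$.

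*Proof.* Lemma 2 gives $nQ_n(0)=|Z|^2+2Z^TD(0)+O_\prec(n^{-1/2})$. Together with (3), this shows that each statistic has the form
$$T=\rho^2+\Delta+O_\prec(n^{-3/8}),$$
where
$$\begin{aligned}T_3:&\quad\rho=|z|,&\Delta&=2(R-Gz)^TD(0)+\Psi(z,R),\\ T_1:&\quad\rho=|R|,&\Delta&=-\Psi(z,R).\end{aligned}$$
For definiteness, we set $\Psi(z,R)=0$ when its first argument has length greater than $L/2$.

Let $\Delta^*$ be obtained from $\Delta$ by rescaling the vector of length $\rho$ to have length $\sqrt c$. The length and direction of a standard normal vector are independent. Thus $\Delta^*$ is independent of $\rho$. Both $\Delta$ and $\Delta^*$ are $O_\prec(n^{-1/4})$, and $E(\Delta^*)^2\prec n^{-1/2}$.

Fix $0<\eta<1/48$. If $|\rho^2-c|>n^{-1/4+\eta}$, then, outside a negligible event, $T$ and $\rho^2+\Delta^*$ lie on the same side of $c$ at distance at least $n^{-1/4}$.

If $|\rho^2-c|\le n^{-1/4+\eta}$, the rescaling moves the vector by $O(n^{-1/4+\eta})$. Such a change in $R$, or in the coefficient of $D(0)$, changes $\Delta$ by $O_\prec(n^{-1/2+\eta})$. For a change from $z$ to $z^*$, use
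$$\big||h-z^*|^2-|h-z|^2\big|\le2|h-z||z-z^*|+|z-z^*|^2.$$
Near-maximizers in the definition of $\Psi$ are within $O_\prec(n^{-1/8})$ of its first argument. Applying the inequality in both directions therefore gives $\Psi(z,R)-\Psi(z^*,R)\prec n^{-3/8+\eta}$.

Put $\epsilon_n=n^{-3/8+2\eta}=o(n^{-1/3})$. We have shown that, up to negligible probabilities,
$$P(\rho^2+\Delta^*>c+\epsilon_n)\le P(T>c)\le P(\rho^2+\Delta^*>c-\epsilon_n).$$
Here $\rho^2\sim\chi_r^2$, with $r=p$ or $r=k-p$. Its distribution function is bounded and is smooth near $c$. Hence
$$|P(\rho^2>c-x)-P(\rho^2>c)-p_r(c)x|\le Kx^2$$
for all real $x$. Conditioning on $\Delta^*$ gives
$$P(T>c)=P(\chi_r^2>c)+p_r(c)E\Delta^*+O(\epsilon_n).\tag{7}$$

Now use (4). The terms linear in $D$ have mean zero, because $D$ is centered and independent of $Z$. Lemma 3 and dominated convergence give $n^{1/3}E\Delta^*\to\mu$ for $T_3$. For $T_1$, the limit is $-E(M\mid|\xi|^2=c)$. By the homogeneity in Lemma 4, this equals $-\mu c^{2/3}/\gamma_{k-p}$. Substitution in (7) completes the proof. □

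Thus, in every nondegenerate system, the test of $H_0$ rejects too often and the goodness-of-fit test too rarely for all large $n$. The same constant $\mu$ governs both errors and the mean square remainder.

Continuous updating is not the cause. Suppose that $C_n(\theta)$ is replaced by $C_n(\bar\theta)$, where $\bar\theta-\theta_0\prec n^{-1/2}$. After enlarging $L$ to cover $\bar\theta$, all bounds on the weight matrix in Lemma 2 remain valid. Under (A1)–(A3), Theorems 5 and 7 therefore also hold for this two-step GMM criterion.

## 6 A One-Step Correction

The cube-root terms arise from minimizing the criterion accurately. We now remove them by a Newton step of the kind studied by Bickel (1975).

Let $e_1,\dots,e_p$ be a fixed basis, and define $\hat G$ by
$$\hat Ge_j=n^{1/3}\{\bar g_n(\hat\theta+n^{-1/3}e_j)-\bar g_n(\hat\theta)\}.$$
With $\hat C=C_n(\hat\theta)$, put
$$\check\theta=\hat\theta-(\hat G^T\hat C^{-1}\hat G)^{-1}\hat G^T\hat C^{-1}\bar g_n(\hat\theta).$$
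We keep $\check\theta=\hat\theta$ if the step is undefined, is longer than $n^{-1/2}$, or leaves the parameter space. Since the two estimators never differ by more than $n^{-1/2}$, they have the same breakdown point.

**Theorem 8.** *Under the assumptions of Theorem 7, the following hold for every $\delta>0$.*

(1) $\check\theta-\tilde\theta\prec n^{-3/4}$.

(2) *If $\check\theta$ replaces $\hat\theta$ in $T_1$ and $T_3$, both rejection probabilities at a fixed $c>0$ differ from their $\chi^2$ limits by $O(n^{-3/8+\delta})$.*

(3) *Under the assumptions of Theorem 6, $nJ\,E(\check\theta-\theta_0)^2=1+O(n^{-1/2+\delta})$.*

*Proof.* (1) Equation (1) and Lemma 1, on a ball of radius $Kn^{-1/3}$ about zero, give $\hat G-G\prec n^{-1/3}$. By Lemma 2, $\sqrt n$ times the Newton step is
$$-G^T\{R+G(\hat h-z)+D(\hat h)\}+O_\prec(n^{-1/3})=z-\hat h+O_\prec(n^{-1/4}).$$
This is $O_\prec(n^{-1/8})$, so the step is accepted outside a negligible event. Hence $\check h=\sqrt n\,\check\theta=z+O_\prec(n^{-1/4})$. The same approximation holds for $\sqrt n\,\tilde\theta$.

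(2) Apply Lemma 1 conditionally on $Z$. For every fixed $\eta>0$,
$$\sup_{|h-z|\le n^{-1/4+\eta}}|D(h)-D(z)|\prec n^{-3/8+\eta/2}.\tag{8}$$
Thus (2) gives $nQ_n(\check\theta)=|R|^2+2R^TD(z)+O_\prec(n^{-3/8})$. Repeat the proof of Theorem 7 with $-2R^TD(z)$ in place of $\Psi$, using (8) to control the rescaling of $z$. Now $E\Delta^*=0$, and $\eta$ in (7) may be arbitrarily small.

(3) The estimator $\check\theta$ is equivariant, so (6) holds for it. Part (1) and the polynomial moment bounds give $E(\check\theta-\tilde\theta)^2\prec n^{-3/2}$. □

In the setting of Theorem 6, the corrected estimator therefore has strictly smaller mean square error than the QIF minimizer for all large $n$.

## 7 Numerical Values

The QIF of the mean and median scores is first-order efficient at both the normal and the double exponential models. For the density $e^{-|x|}/2$, we have $J=1$, $C_{11}=2$, $C_{12}=C_{22}=1$ and $\Sigma_{22}=1$. Table 1 evaluates Theorems 6 and 7 for the two models, using $\gamma_1=0.83086\ldots$.

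**Table 1:** Constants for the mean and median scores, and two-term levels at the nominal level $0.05$.

| Model | $\lambda$ | $\kappa$ | Level of $T_3$ | Level of $T_1$ |
|---|---|---|---|---|
| Normal | 4.391 | 1.480 | $0.05+0.132\,n^{-1/3}$ | $0.05-0.391\,n^{-1/3}$ |
| Double exponential | 2 | 0.876 | $0.05+0.078\,n^{-1/3}$ | $0.05-0.231\,n^{-1/3}$ |

At the normal model with $n=1000$, the two-term expansions give an efficiency of about $0.87$ and a level of about $0.063$ for $T_3$. These are evaluations of asymptotic formulas, not simulation results, and the omitted terms may matter at such sample sizes. The simulations of Park and Lindsay (1999) use a smoothed median score, to which our theorems do not apply.

## Appendix

### A.1 Published results used in the proofs

**(R1)** Let $\mathbb G_n$ be the empirical process on a suitably measurable VC-subgraph class with envelope $F$. Then
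$$\big\|\sup|\mathbb G_n|\big\|_q\le K\Big\|\Big(n^{-1}\sum_iF(X_i)^2\Big)^{1/2}\Big\|_q,$$
where $K$ depends only on $q$ and the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(R2)** Let $\eta_1,\dots,\eta_n$ be independent and identically distributed in $\mathbb R^k$, with mean zero, identity covariance and $E|\eta_1|^{q+2}<\infty$, where $q\ge2$. There is a coupling with $Z\sim N_k(0,I)$ such that
$$\Big\|n^{-1/2}\sum_i\eta_i-Z\Big\|_q\le Kn^{-1/2}.$$
The constant depends only on $k$, $q$ and a bound for this moment (Bonis, 2020, Theorem 1).

**(R3)** A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

If processes on $\mathbb R^p$ converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer, then any tight sequence of $o_P(1)$-maximizers converges in distribution to that maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2).

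**(R4)** In a location model with finite Fisher information, if $E_\theta T^2$ is locally bounded, then
$$\frac{d}{d\theta}E_\theta T=E_\theta\Big[T\sum_i\ell(X_i-\theta)\Big]$$
(Ibragimov and Has'minskii, 1981, Section I.7).
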